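# How far fine-tuning can go: the optimal learning curve of binary-Gaussian restricted Boltzmann machines at positive learning temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary-Gaussian restricted Boltzmann machine without biases, trained to equilibrium at learning temperature $T_2$ on infinitely many noisy copies of one pattern. The copies have quality $r\in(0,1)$. In the thermodynamic limit, we determine the smallest worst-case Kullback–Leibler error per visible unit over all widths and all regularizers that do not depend on the pattern. The trained machine can beat the uniform distribution on average if and only if $T_2<r^2/(1-r^2)$. For $T_2\le r^2$, one hidden unit with binary weights is optimal. Between these two temperatures, optimality requires an extensive hidden layer. The optimal error is exponentially small in $1/T_2$ as $T_2\to0$, whereas every tuning of weight decay leaves an error at least linear in $T_2$. If biases are added and regularized jointly with the weights, the error can be made to vanish at any temperature with as many hidden as visible units, but not with a smaller fixed fraction.

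## 1 Introduction and related work

A Boltzmann machine trained by noisy gradient descent is described by a distribution over its weights. This distribution has its own temperature, as in the theory of partially annealed spin systems [1, 2]. Fachechi, Agliari, Aquaro, Coolen and Mulder [3] analyzed it for a binary-Gaussian restricted Boltzmann machine (RBM) that learns one pattern from examples of quality $r$. Their control parameters are the relative width $\alpha$, the inverse strength $\beta_\epsilon$ of the weight decay, the learning temperature $T_2$ and the noise level $\rho_0=(1-r^2)/r^2$. Their replica calculation singles out the region

$$\beta_\epsilon>1+\rho_0,\qquad T_2<\frac{1+\rho_0}{\beta_\epsilon\rho_0},\tag{1.1}$$

where the only replica-symmetric solution retrieves the pattern, and gives tuning prescriptions there. Related ensembles have been studied for undersampled RBMs [4] and solved for spherical machines with a Gaussian prior [5, 6]. Particular families of priors were compared in teacher–student problems in [7]. Rigorous free energies are now available for Hopfield models with independent, untrained weights [8, 9]. Each of these works fixes a weight distribution or a parametric family. To our knowledge, the best performance that any regularizer can reach at a given learning temperature has not been determined.

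Here we solve this problem for the model of [3]. Performance is measured by the Kullback–Leibler (KL) divergence used in training, at equilibrium and with infinite data. The regularizer may depend on everything except the pattern. We prove a lower bound at every finite size (Theorem 1) and construct machines that attain it asymptotically (Theorem 2). A positive gain over the uniform distribution is possible exactly when $T_2<1/\rho_0$. This is also the supremum of the temperatures in (1.1), although that region is defined by a different criterion. We further find the exact optimum for narrow machines (Theorem 3), show that weight decay is exponentially far from optimal at low temperature (Theorem 4), and locate a sharp threshold at $\alpha=1$ for machines with biases (Theorem 5).

Two known ideas enter the lower bound. The first is the exchange of roles between pattern and spins, familiar from Nishimori's gauge theory [10, 11] and from the duality between direct and inverse problems [7]. The second is Mrs. Gerber's lemma of Wyner and Ziv [12]; its infinitesimal form, which we also use, is closely related to the nonlinear log-Sobolev inequalities of [13].

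Sec. 2 defines the problem and Sec. 3 proves the lower bound. Sec. 4 constructs the optimal machines and describes their operating regimes. Sec. 5 treats weight decay and biases, and Sec. 6 concludes. The longer proofs are in the appendices.

## 2 Restricted Boltzmann machines with an arbitrary regularizer

The machine has visible units $\sigma\in\{-1,1\}^N$, standard Gaussian hidden units $s\in\mathbb R^K$, and energy $-\sigma^\top Ws$. We put $\alpha=K/N$, denote the rows of $W$ by $W_i$, and write $d_i=|W_i|^2$. As in [3], the sampling temperature equals one. Integrating out $s$ gives

$$P_W(\sigma)=2^{-N}e^{H(\sigma)-F(1)},\qquad F(\beta)=\log\Big(2^{-N}\sum_\sigma e^{\beta H(\sigma)}\Big),$$

where, for $x\in\mathbb R^N$,

$$H(x)=\sum_{i<j}(W_i\cdot W_j)\,x_ix_j=\frac12|W^\top x|^2-\frac12\sum_i d_ix_i^2.\tag{2.1}$$

Subtracting its lowest eigenvalue makes a symmetric matrix positive semidefinite and singular. Hence every pairwise interaction among $n$ visible units can be realized with $n-1$ hidden ones.

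For $\xi\in\{-1,1\}^N$, the data law $Q_\xi$ is the product measure with mean $r\xi$. Throughout, $0<r<1$. Let $U$ be the uniform distribution and

$$I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x),\qquad I'(x)=\operatorname{artanh}x .$$

The loss in the large-dataset limit is

$$D(\xi,W)=\mathrm{KL}(Q_\xi\|P_W)=NI(r)-\big[r^2H(\xi)-F(1)\big].\tag{2.2}$$

The uniform distribution has loss $NI(r)$, so we call the bracket the *gain*. Let $H_{\max}$ be the maximum of $H$ on $[-1,1]^N$, which is attained at a vertex. Then $F(1)\ge0$ and $F(1)\ge H_{\max}-N\log2$. In particular,

$$\text{gain}\ge0\quad\Longrightarrow\quad H_{\max}\le\frac{N\log 2}{1-r^2}.\tag{2.3}$$

Langevin training with a regularizer $\mathcal R(W)$ has the equilibrium law

$$\mathcal P_\xi(dW)\propto e^{-D(\xi,W)/T_2}\,\pi(dW),\tag{2.4}$$

with prior $\pi\propto e^{-\mathcal R/T_2}$. The weight decay of [3] is

$$\mathcal R(W)=\frac N{2\beta_\epsilon}\sum_{i\mu}W_{i\mu}^2.\tag{2.5}$$

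We allow any probability measure $\pi$. It may depend on $N,K,r,T_2$, but the same prior must serve all patterns. Its error, and the best error at a given size, are

$$\mathcal E(\pi)=\max_\xi\frac1N\int D(\xi,W)\,\mathcal P_\xi(dW),\qquad \mathcal E_{N,K}=\inf_\pi\mathcal E(\pi).$$

Padding with zero columns shows that $\mathcal E_{N,K}$ is nonincreasing in $K$.

Products of sign vectors are taken coordinatewise, and $\zeta W$ denotes the matrix with rows $\zeta_iW_i$. A prior is *sign-symmetric* if it is invariant under all maps $W\mapsto\zeta W$. For such priors, including (2.5), all patterns give the same error.

Our constructions use finitely supported priors. Since $e^{-D/T_2}$ and $De^{-D/T_2}$ are bounded and continuous in $W$, replacing the atoms by narrow Gaussians changes the error arbitrarily little. The infimum over smooth regularizers is therefore the same.

## 3 A lower bound for all regularizers and widths

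The effective control parameter is

$$b=\frac{r^2}{T_2}.$$

### 3.1 The pattern as a thermal sample of the machine

For fixed weights, let $\mu_W(\xi)\propto e^{-D(\xi,W)/T_2}$, and write $\langle\cdot\rangle$ for its average. By (2.2), $\mu_W\propto e^{bH}$. This is the visible distribution of the machine itself at inverse temperature $b$.

**Lemma 1.** *For all $N$ and $K$,*

$$\mathcal E_{N,K}=\inf_W\frac{\langle D(\cdot,W)\rangle}N=I(r)-\sup_W\frac{r^2F'(b)-F(1)}N.\tag{3.1}$$

*Proof.* Given $\pi$, consider the joint law of $(\xi,W)$ proportional to $e^{-D(\xi,W)/T_2}\pi(dW)$. Its two conditional laws are $\mathcal P_\xi$ and $\mu_W$. Conditioning on $\xi$ shows that the mean of $D$ is at most $N\mathcal E(\pi)$. Conditioning on $W$ shows that it is at least $\inf_W\langle D\rangle$.

Conversely, fix $W^0$ and let $\pi$ be the law of $\zeta W^0$ for uniform $\zeta$. Since $D(\xi,\zeta W^0)=D(\zeta\xi,W^0)$, the reweighting (2.4) gives $\zeta\xi$ the law $\mu_{W^0}$, for every $\xi$. Thus $N\mathcal E(\pi)=\langle D(\cdot,W^0)\rangle$. The second equality follows from $\langle H\rangle=F'(b)$. ∎

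At $b=1$, the pattern and a generated sample have the same conditional law given $W$. Hence $T_2=r^2=1/(1+\rho_0)$ is a Nishimori line. It is also the temperature at which the retrieval and spin-glass transitions exchange order in [3, App. E].

### 3.2 Extremization over all couplings

It remains to optimize over all zero-field Ising models. We use the Gibbs variational inequality

$$F(\beta)\ge\beta\,\mathbb E_\nu H-\mathrm{KL}(\nu\|U),\tag{3.2}$$

which holds for every law $\nu$, with equality for $\nu\propto e^{\beta H}$. We also use the following theorem.

**Mrs. Gerber's lemma [12].** *Let $\xi\sim\mu$ on $\{-1,1\}^N$, with $\mathrm{KL}(\mu\|U)=NI(m)$ and $m\in[0,1]$. Let $\mu_t$ be the law of $\xi\chi$, where the $\chi_i$ are independent signs of mean $t\in[0,1]$, independent of $\xi$. Then $\mathrm{KL}(\mu_t\|U)\le NI(tm)$.*

For $0\le m<1$, define

$$u(m)=\frac{m\operatorname{artanh}m}{2b},\qquad \Phi(m)=\min_{0\le t\le1}\big\{I(tm)-(t^2-r^2)\,u(m)\big\},$$

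and set

$$G=\sup_{0\le m<1}\Phi(m),\qquad \mathcal E_*(T_2)=I(r)-G.\tag{3.3}$$

**Theorem 1.** *For all $N,K\ge1$, all $T_2>0$ and every prior $\pi$, the machine without biases satisfies $\mathcal E(\pi)\ge\mathcal E_*(T_2)$.*

*Proof.* Fix $W$ and write $\mu=\mu_W$. Define $\bar u$ and $m\in[0,1)$ by

$$\langle H\rangle=N\bar u,\qquad \mathrm{KL}(\mu\|U)=NI(m).$$

Here $m<1$ because $\mu$ has full support. Every monomial of $H$ has degree two, so $\mathbb E_{\mu_t}H=Nt^2\bar u$. Inserting $\mu_t$ into (3.2) and applying Mrs. Gerber's lemma gives

$$\frac{F(\beta)}N\ge\beta t^2\bar u-I(tm),\qquad 0\le t\le1.\tag{3.4}$$

First take $\beta=b$. Equality holds at $t=1$, so the derivative of the right side in $t$ is nonnegative there. This says $2b\bar u\ge m\operatorname{artanh}m$, that is, $\bar u\ge u(m)$. The function $u$ increases continuously from $0$ to $\infty$, so $\bar u=u(m_*)$ for some $m_*\in[m,1)$.

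Now take $\beta=1$. For every $t\in[0,1]$,

$$\frac{r^2F'(b)-F(1)}N\le I(tm)-(t^2-r^2)\bar u\le I(tm_*)-(t^2-r^2)u(m_*).$$

Minimizing over $t$ bounds the left side by $\Phi(m_*)\le G$. Lemma 1 completes the proof. ∎

No assumption on overlaps was made, so the bound also holds in glassy phases. It extends to structured data.

**Corollary.** *Let the data be $\tau\chi$, where $\tau$ has an arbitrary law on $\{-1,1\}^N$ and $\chi$ is an independent vector of independent signs with mean $r$. If the machine is trained as in (2.4) with a sign-symmetric prior, its mean log-likelihood gain over $U$ is at most $NG$.*

*Proof.* Embed the problem in the family of data laws $\xi\tau\chi$. The gain is $r^2\bar H(\xi)-F(1)$, where $\bar H(\xi)=\mathbb E_\tau H(\xi\tau)$ again has only monomials of degree two. Define $\mu\propto e^{b\bar H}$, $\bar u$ and $m$ using $\bar H$. The proof that $\bar u\ge u(m)$ is unchanged.

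To bound $F(1)$, use in (3.2) the law of $\xi'\tau$ with $\xi'\sim\mu_t$ independent of $\tau$. Its energy is $Nt^2\bar u$, and its divergence from $U$ is at most $NI(tm)$ by data processing. So the mean gain under the joint law of Lemma 1 is at most $NG$. By sign symmetry, the conditional mean is the same for all $\xi$. ∎

## 4 Optimal machines and operating regimes

**Theorem 2.** *Fix $r$ and $T_2$. As $N\to\infty$, we have $\mathcal E_{N,K}\to\mathcal E_*(T_2)$ if $K\ge N-1$. For $T_2\le r^2$, the same holds for any $K\ge1$. Moreover:*

1. *$\mathcal E_*(T_2)<I(r)$ if and only if $T_2<1/\rho_0$.*
2. *As $T_2\to0$, $\ \mathcal E_*(T_2)\sim a\,e^{-a/T_2}$, where $a=2r\operatorname{artanh}r$.*

The proof occupies Secs. 4.1 and 4.2. By Lemma 1, it suffices to find, for each $m$, weights whose value of $[r^2F'(b)-F(1)]/N$ approaches $\Phi(m)$. For $m=0$, take $W=0$. For $m>0$, put

$$j=\frac{\operatorname{artanh}m}{bm}.$$

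Then $u(m)=jm^2/2$ and

$$\Phi(m)=r^2u(m)-\max_{0\le x\le m}\Big\{\frac{jx^2}2-I(x)\Big\}.\tag{4.1}$$

The ratio $\operatorname{artanh}(x)/x$ is strictly increasing. This has three consequences:

- The function $bjx^2/2-I(x)$ has its unique maximum on $[0,1]$ at $x=m$.
- If $b\ge1$, the expression in braces decreases for $x>m$, so the constraint $x\le m$ can be dropped.
- If $b\le1$, that expression increases on $[0,m]$, so its maximum in (4.1) is at $x=m$.

We also use a standard fact. Suppose $F(\beta)/N\to\max_{0\le x\le1}\{\beta V(x)-I(x)\}$ for all $\beta>0$, with $V$ continuous, and that $m$ is the unique maximizer at $\beta=b$. Then the limit has derivative $V(m)$ at $b$, and convexity gives $F'(b)/N\to V(m)$.

### 4.1 Low-temperature regime: $T_2\le r^2$

**The optimal machine.** Take $K=1$ and $W_i=\sqrt{j/N}$. This is the Curie–Weiss model, for which

$$\frac{F(\beta)}N\to f(\beta j),\qquad f(j)=\max_{0\le x\le1}\Big\{\frac{jx^2}2-I(x)\Big\}.$$

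The gain per unit tends to $r^2u(m)-f(j)=\Phi(m)$, as required. The prior supplied by Lemma 1 has independent weights $\pm\sqrt{j/N}$. Its smooth version is a double-well penalty on each weight.

For small $m$ and $b>1$ we have $j<1$, so $f(j)=0$ and $\Phi(m)>0$. This proves item 1 for $T_2<r^2$.

**The zero-temperature limit.** Using $j$ as the parameter, we have

$$\mathcal E_*=\inf_{j>1/b}\Big\{\psi(j)+\frac{r^2j}2(1-m^2)\Big\},\qquad \psi(j)=f(j)-\frac{r^2j}2+I(r),\tag{4.2}$$

where $m>0$ solves $m=\tanh(bjm)$. The function $\psi$ is convex and nonnegative. It vanishes at $j_r=\operatorname{artanh}(r)/r>1$, and $\psi''(j_r)>0$ because the Curie–Weiss magnetization has positive derivative for $j>1$.

As $b\to\infty$, we have $1-m^2\sim4e^{-2bj}$ uniformly for $j$ near $j_r$. The choice $j=j_r$ therefore gives $\mathcal E_*\le(a+o(1))e^{-a/T_2}$. Any $j$ that does at least as well has $\psi(j)=O(e^{-a/T_2})$, hence $|j-j_r|=O(e^{-a/(2T_2)})$. For such $j$, the second term of (4.2) is still $(a+o(1))e^{-a/T_2}$. This proves item 2.

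As an illustration, take $\rho_0=0.2$ and $T_2=0.3$, the values at which [3] reports aging with $\beta_\epsilon=30$. Evaluating (4.2) at $j_r$ gives an error of about $2.3\cdot10^{-4}$, compared with $I(r)\approx0.51$ for the uniform distribution.

### 4.2 High-temperature regime: $T_2\ge r^2$

**The optimal machine.** The constraint $x\le m$ now matters. The machine samples at a lower temperature than $\mu_W$, so a Curie–Weiss model would become too strongly magnetized. We impose the constraint through a small auxiliary group of visible units.

Let $y$ be the mean of $n=\lceil\sqrt N\rceil$ units, and $x$ the mean of the others. For fixed $L>0$, take

$$H(\sigma)=\frac N2\big[jx^2-L(x-my)^2\big]-c_N,\tag{4.3}$$

where $c_N=O(\sqrt N)$ makes $\mathbb E_UH=0$. This is a pairwise interaction, so $N-1$ hidden units suffice.

The auxiliary units carry entropy $o(N)$, and the values of $y$ become dense in $[-1,1]$. Maximizing over $y$ and applying Stirling's formula gives

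$$\frac{F(\beta)}N\to\max_{0\le x\le1}\{\beta V_L(x)-I(x)\},\qquad V_L(x)=\frac{jx^2}2-\frac L2(x-m)_+^2.\tag{4.4}$$

At $\beta=b$ the unique maximizer is still $m$, so $F'(b)/N\to u(m)$. At $\beta=1$, the maximum in (4.4) tends to the constrained maximum in (4.1) as $L\to\infty$. Sending first $N$ and then $L$ to infinity gives the gain $\Phi(m)$.

**The critical temperature.** In this regime,

$$\Phi(m)=I(m)-\frac{\rho_0T_2}2\,m\operatorname{artanh}m=\sum_{k\ge1}\frac{m^{2k}}{2(2k-1)}\Big(\frac1k-\rho_0T_2\Big).\tag{4.5}$$

If $\rho_0T_2<1$, this is positive for small $m$. If $\rho_0T_2\ge1$, no coefficient is positive, and $G=0$. The proof of Theorem 2 is complete. ∎

### 4.3 Narrow *versus* wide machines

The inhibitory term in (4.3) uses many hidden units. Above the Nishimori line, this cannot be avoided. Define

$$G_0=\max_{h\ge0}\Big\{\frac{1+r^2}2\,h\tanh(bh)-\log\cosh h\Big\}.\tag{4.6}$$

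The maximum exists because $r<1$.

**Theorem 3.** *Let $r^2<T_2<1/\rho_0$. Then $G_0<G$, and for all $N,K$,*

$$\mathcal E_{N,K}\ge I(r)-G_0-4\sqrt{\frac{\alpha}{1-r^2}}.\tag{4.7}$$

*If $\sqrt N\le K=o(N)$, then $\mathcal E_{N,K}\to I(r)-G_0$.*

The proof is in App. A. The three operating regimes are summarized below.

| Learning temperature | Optimal gain per unit | Width needed to attain it |
|---|---|---|
| $T_2\le1/(1+\rho_0)$ | positive, Curie–Weiss value | one hidden unit |
| $1/(1+\rho_0)<T_2<1/\rho_0$ | positive, maximum of (4.5) | order $N$; $N-1$ suffices |
| $T_2\ge1/\rho_0$ | zero | none; $W=0$ is optimal |

## 5 Weight decay and biases

### 5.1 The cost of weight decay

Tuning $\alpha$ and $\beta_\epsilon$ cannot reproduce the exponential decay of $\mathcal E_*$, even if they are allowed to depend on $N$ and $T_2$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $N\ge8$, $K\ge1$, $\beta_\epsilon>0$ and $0<T_2\le1$, the regularizer (2.5) satisfies*

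$$\mathcal E(\pi)\ge c\,r^4(1-r^2)^3\,T_2 .$$

If the machine learns well, thermal noise spreads the local fields of a positive fraction of the units over a range of order at least $\sqrt{T_2}$. App. B converts this spread into a loss of order $T_2$ per unit. Binary weights avoid this cost because their only thermal errors are sign flips, which are exponentially rare.

### 5.2 Machines with biases

Theorem 1 relies on $H$ being homogeneous of degree two. Now add a term $\theta\cdot\sigma$ and allow arbitrary joint priors on $(W,\theta)$. Hidden biases only shift $\theta$, so they are included. Denote the best error by $\mathcal E^{\rm bias}_{N,K}$.

**Theorem 5.** *Fix $r\in(0,1)$ and any $T_2>0$, and let $N\to\infty$.*

1. *If $K\ge N-1$, then $\mathcal E^{\rm bias}_{N,K}\to0$.*
2. *If $K\le\alpha N$ for a fixed $\alpha<1$, then $\liminf\mathcal E^{\rm bias}_{N,K}>0$.*

A strong bias balanced by strong inhibition barely changes the loss at the correct pattern, but makes wrong patterns very costly. The proof, in App. C, also shows that such a balance requires weights of nearly full rank.

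## 6 Conclusions and further developments

For the bias-free machine of [3], formula (3.3) is the exact limit of what can be achieved by changing the width and the regularizer. At low learning temperature, replacing weight decay improves the error from at least linear to exponentially small. For $T_2\ge1/\rho_0$, no regularizer beats the uniform distribution on average for every pattern.

These results concern a machine drawn from the equilibrium ensemble and used as trained. They do not cover rescaling the weights afterwards or averaging over machines, and they do not bound equilibration times. We take the number of examples to infinity before $N$, whereas [3] uses the opposite order. App. D shows that, for weight decay, the bound of Theorem 1 holds in that order too. We have not determined the optimum for arbitrary priors with finite datasets, nor its exact dependence on $\alpha\in(0,1)$ in the intermediate regime.

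## A Details for narrow machines

**Lower bound.** Fix $W$. By Lemma 1 we must bound its mean gain under $\mu_W$, which we may assume to be positive. Put $h_i=\sum_{k\ne i}(W_i\cdot W_k)\xi_k$. Then $h\cdot\xi=2H(\xi)$, and (2.1) gives

$$H(x)=h\cdot x-H(\xi)+H(x-\xi)\ge h\cdot x-H(\xi)-\frac12\sum_id_i(x_i-\xi_i)^2 .$$

Using the product measure with mean $x\in[-1,1]^N$ in (3.2), we obtain

$$r^2H(\xi)-F(1)\le\sum_i\Big[\frac{1+r^2}2h_i\xi_i-h_ix_i+I(x_i)+\frac{d_i}2(x_i-\xi_i)^2\Big].$$

Under $\mu_W$, the conditional mean of $\xi_i$ given the other coordinates is $\tanh(bh_i)$. There are two cases.

- If $d_i\le1$, choose $x_i=\tanh h_i$. The $i$-th term has mean at most $G_0+2d_i$.
- If $d_i>1$, choose $x_i=\xi_i$. Since $\langle h_i\xi_i\rangle\ge0$, the term has mean at most $\log2\le G_0+2$.

The mean gain is thus at most $NG_0+2\Sigma$, where $\Sigma=\sum_i\min(d_i,1)$.

To bound $\Sigma$, let $v$ be uniform on the unit sphere of $\mathbb R^K$, so that $\mathbb E|v_1|\ge\sqrt{2/(\pi K)}$. Set $x_i=\operatorname{sign}(W_i\cdot v)\min(1,d_i^{-1/2})$. Then

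$$\mathbb E|W^\top x|\ge\mathbb E\sum_ix_i\,W_i\cdot v\ge\sqrt{\frac2{\pi K}}\;\Sigma,\qquad\sum_id_ix_i^2\le N.$$

Hence $H_{\max}\ge\Sigma^2/(\pi K)-N/2$. By (2.3) and $\pi(\tfrac12+\log2)<4$, we get $\Sigma\le2\sqrt{KN/(1-r^2)}$. This proves (4.7).

**Construction.** Take $L<j$ in (4.3). Completing the square writes the bracket as

$$(j-L)\Big(x+\frac{Lm}{j-L}\,y\Big)^2-c'y^2$$

for a constant $c'>0$. The first term needs one hidden unit. The second involves only $n$ visible units and needs $n-1$ hidden ones. So $K=\lceil\sqrt N\rceil$ suffices.

Put $h=jm$, so that $m=\tanh(bh)$ and $u(m)=hm/2$. As $L\uparrow j$, the function $V_L$ converges uniformly to $V_j$, which equals $hx-u(m)$ for $x\ge m$. Since $V_j-I$ increases on $[0,m]$ and $\tanh h\ge m$, its maximum is $\log\cosh h-u(m)$. The limiting gain is therefore the expression in (4.6). Every $h>0$ arises in this way.

**Strict gap.** By (4.5), that expression equals

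$$\Phi(m)-\big[\log\cosh h-hm+I(m)\big].$$

For $h>0$ and $b<1$, the bracket is positive because $m\ne\tanh h$. So $G_0<G$ if the maximum in (4.6) is attained at some $h>0$. Otherwise $G_0=0<G$. ∎

## B Details for weight decay

By sign symmetry take $\xi=\mathbf 1$, and let $W\sim\mathcal P_{\mathbf 1}$. Since $I(r)\ge r^2/2$, we may assume $\mathbb ED\le NI(r)/4$. Define

$$S=\sum_kW_k,\qquad R=\max_\sigma\Big|\sum_k\sigma_kW_k\Big|,$$

and let $S_i,R_i$ be the same quantities with row $i$ omitted. Almost surely $0<|S_i|\le R_i\le R$. Put

$$h_i=W_i\cdot S_i,\qquad B_i=\frac{R_i}{|S_i|},\qquad\kappa_i=\frac N{\beta_\epsilon|S_i|^2}.$$

**Step 1: the law of one field.** Condition on the other rows and on the component of $W_i$ orthogonal to $S_i$. As a function of $h=h_i$,

$$H(\sigma)=H_0(\sigma)+h\,\sigma_i\tau(\sigma),\qquad\tau(\sigma)=\sum_{k\ne i}c_k\sigma_k,\qquad c_k=\frac{W_k\cdot S_i}{|S_i|^2}.$$

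Here $\sum_kc_k=1$ and $\sum_k|c_k|\le B_i$. The conditional density of $h$ is proportional to $e^{-Y(h)/T_2}$, where $Y(h)=\kappa_ih^2/2+D(h)$.

The derivative $D'$ is a difference of two means of $\sigma_i\tau$, and $D''$ is its variance under $P_W$. So $|D'|\le2B_i$ and $0\le D''\le B_i^2$. Comparing $Y$ with a parabola at its minimum bounds the density by

$$\sqrt{\frac{\kappa_i+B_i^2}{2\pi T_2}}.\tag{B.1}$$

Integration by parts gives $\mathbb E[hY'(h)]=T_2$ for this conditional law. Hence $\kappa_i\mathbb Eh^2\le T_2+2B_i(\mathbb Eh^2)^{1/2}$, and so, conditionally,

$$\mathbb E|h|\le\frac{2B_i}{\kappa_i}+\sqrt{\frac{T_2}{\kappa_i}}.\tag{B.2}$$

**Step 2: many fields are spread out.** The event $\mathcal A=\{D\le NI(r)/2\}$ has probability at least $1/2$. On it, (2.2) and $F(1)\ge0$ give

$$\sum_ih_i=2H(\mathbf 1)\ge N/2.$$

Together with (2.3), this yields

$$\frac{R^2}{|S|^2}=\frac{2H_{\max}+\sum_id_i}{2H(\mathbf 1)+\sum_id_i}\le\frac{H_{\max}}{H(\mathbf 1)}\le\frac{B^2}4,\qquad B:=\frac4{\sqrt{1-r^2}}.$$

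Also $\sum_id_i\le|S|^2$ on $\mathcal A$. Thus all but at most four indices satisfy $|W_i|\le|S|/2$, and for these $|S_i|\ge R/B$.

Let $\lambda=1/576$. The event $\{\beta_\epsilon R_i^2\le\lambda N\}$ depends only on the other rows, and on it $1/\kappa_i\le B_i/\kappa_i\le\lambda$. There (B.2) is at most $3\sqrt\lambda=1/8$. Since $R_i\le R$,

$$\frac N2\,\mathbb P\big(\mathcal A,\ \beta_\epsilon R^2\le\lambda N\big)\le\sum_i\mathbb E\big[|h_i|;\ \beta_\epsilon R_i^2\le\lambda N\big]\le\frac N8 .$$

So $\mathcal A\cap\{\beta_\epsilon R^2>\lambda N\}$ has probability at least $1/4$.

Call $i$ *regular* if $B_i\le B$ and $\kappa_i\le576B^2$. This property depends only on the other rows. On the last event, all but four indices are regular, so the expected number of regular indices is at least $(N-4)/4\ge N/8$. For a regular index, (B.1) is at most $10B/\sqrt{T_2}$.

**Step 3: the spread costs divergence.** Order the sites by independent uniform marks in $[0,1]$. Averaging the chain rule for KL over this order gives

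$$D=\sum_i\int_0^1\mathbb E_{O,\bar\sigma}\,k(\ell_i)\,dp,\qquad k(\ell)=\log\cosh\ell-r\ell+I(r)\ge0.$$

Here $\bar\sigma\sim Q_{\mathbf 1}$, and $O$ contains each site other than $i$ independently with probability $p$. The quantity $2\ell_i$ is the log-odds of $\sigma_i$ under $P_W$ given $\sigma_O=\bar\sigma_O$.

Condition as in Step 1, with $i$ regular, and let $p\ge1-r/(4B)$. The variable

$$X=\sum_{l\in O}c_l\bar\sigma_l-\sum_{l\notin O\cup\{i\}}|c_l|$$

is independent of $h$. It satisfies $X\le B$ and $\mathbb EX\ge pr-(1-p)B\ge r/2$. Therefore $\mathbb P(X\ge r/4)\ge r/(4B)$.

When $X\ge r/4$, every completion $\sigma$ of $\bar\sigma_O$ has $\tau(\sigma)\ge r/4$. The derivative $d\ell_i/dh$ is the average of the two conditional means of $\tau$ given $\sigma_O=\bar\sigma_O$ and $\sigma_i=\pm1$. It is therefore at least $r/4$ for every $h$.

Set $\delta=r\sqrt{T_2}/(160B)$. The values of $h$ with $|\ell_i-\operatorname{artanh}r|\le\delta$ form an interval of length at most $8\delta/r$. By Step 2, this interval has probability at most $1/2$. The convex function $k$ has its minimum $0$ at $\operatorname{artanh}r$, and $k''\ge(1-r^2)/2$ within distance $\delta$ of that point. Outside the interval, then, $k(\ell_i)\ge(1-r^2)\delta^2/4$. Collecting the factors,

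$$\mathbb ED\ge\frac N8\Big(\frac r{4B}\Big)^2\,\frac12\,\frac{(1-r^2)\delta^2}4=c\,N\,r^4(1-r^2)^3\,T_2 .\qquad∎$$

## C Details for machines with biases

We keep $H$ for the quadratic part. The full exponent is $\tilde H(x)=\theta\cdot x+H(x)$, with log-partition function $\tilde F$, and

$$D=NI(r)-\tilde H(r\xi)+\tilde F(1).$$

The first equality of Lemma 1 holds with the same proof, with sign flips acting on both $W$ and $\theta$.

**Construction.** Let $x=N^{-1}\sum_i\sigma_i$ and $L=\sqrt N$. The law

$$P(\sigma)\propto Q_{\mathbf 1}(\sigma)\,e^{-NL(x-r)^2/2}$$

can be realized with biases and $N-1$ hidden units. Its normalizing sum is at most one. With $\bar\xi=N^{-1}\sum_i\xi_i$, direct calculation gives $D=D_0+\Delta(\xi)$, where $D_0\le L/2$ is a constant and

$$\Delta(\xi)=Nr\operatorname{artanh}(r)\,(1-\bar\xi)+\frac{NLr^2}2(1-\bar\xi)^2.$$

Let $\mu\propto e^{-\Delta/T_2}$, and let $\operatorname{Ent}$ denote Shannon entropy. Since $\Delta(\mathbf 1)=0$,

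$$\langle\Delta\rangle=T_2\Big(\operatorname{Ent}(\mu)-\log\sum_\xi e^{-\Delta/T_2}\Big)\le T_2\operatorname{Ent}(\mu).$$

The bound $\operatorname{Ent}(\mu)\le N\log2$ first gives $\langle(1-\bar\xi)^2\rangle=O(1/L)$. Subadditivity and exchangeability then give $\operatorname{Ent}(\mu)\le N[\log2-I(\langle\bar\xi\rangle)]=o(N)$. Thus $\langle D\rangle=o(N)$, which proves item 1.

**Lower bound.** Suppose item 2 fails. Along a subsequence there are parameters $(W,\theta)$ with $\langle D\rangle=o(N)$ under $\mu\propto e^{-D/T_2}$.

*Most fields diverge.* Write $\mathrm{KL}(\mu\|U)=NI(m)$. Applying (3.2) to $\tilde H$ and $\mu_r$, together with Mrs. Gerber's lemma, gives $\langle D\rangle\ge N[I(r)-I(rm)]$. So $m\to1$ and $\operatorname{Ent}(\mu)=o(N)$.

Put $v_i=\partial_i\tilde H(r\xi)$, which does not depend on $\xi_i$. The conditional law of $\xi_i$ is proportional to $e^{rv_i\xi_i/T_2}$. Hence

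$$\sum_i\big\langle\log(1+e^{-2rv_i\xi_i/T_2})\big\rangle=\sum_i\operatorname{Ent}(\xi_i\mid\xi_{\setminus i})\le\operatorname{Ent}(\mu)=o(N).$$

We can thus choose $\xi$ for which both $D$ and the unaveraged sum are $o(N)$. For each fixed $\Lambda$, all but $o(N)$ sites then satisfy $v_i\xi_i\ge\Lambda$.

*Most rows are long.* Let $\eta=(1-r)/2$ and $C=\operatorname{artanh}(r+\eta)$. For $\|z\|_\infty\le\eta$, the product trial measure with mean $r\xi+z$ gives

$$D\ge v\cdot z+H(z)-C\|z\|_1.\tag{C.1}$$

Take $z_i=\eta\xi_i$ on the sites with $d_i\le\Lambda$ and $v_i\xi_i\ge C+\Lambda+1$, and $z_i=0$ elsewhere. By (2.1), the right side of (C.1) is at least $\eta$ times the number of these sites. Therefore, for each fixed $\Lambda$, the number $n$ of rows with $d_i>\Lambda$ is $N-o(N)$.

*Long rows require nearly full rank.* Let $\Gamma$ be the Gram matrix of these $n$ rows, normalized to unit length. Let $\Pi$ be the orthogonal projection onto its range. Then $\operatorname{tr}\Pi\le\alpha N$ and $\operatorname{tr}(\Gamma\Pi)=n$.

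Choose $A$ so large that $\gamma=\mathbb E[Z^2;|Z|\le A]$ satisfies $\gamma^2>\alpha$, where $Z$ is standard normal. Draw $g\sim\mathcal N(0,\Pi)$ and put

$$y_i=g_i\,\mathbf 1\{|g_i|\le A\sqrt{\Pi_{ii}}\}.$$

Gaussian regression gives $\mathbb E\,y_ig_k=\gamma\Pi_{ik}$. So $y-\gamma g$ is uncorrelated with $g$, and $\mathbb E\,yy^\top\succeq\gamma^2\Pi$. Also $\mathbb E|y|^2\le\alpha N$. Some realization therefore satisfies

$$\|y\|_\infty\le A,\qquad y^\top\Gamma y-|y|^2\ge\gamma^2n-\alpha N.$$

Put $z_i=\pm y_i/\sqrt{d_i}$ on the long rows and $z_i=0$ elsewhere, with the common sign chosen so that $v\cdot z\ge0$. Then $2H(z)=y^\top\Gamma y-|y|^2$. If $\Lambda\ge A^2/\eta^2$, inequality (C.1) gives

$$\frac DN\ge\frac{\gamma^2-\alpha}2-\frac{CA}{\sqrt\Lambda}-o(1).$$

For large $\Lambda$, this contradicts $D=o(N)$. ∎

## D On the order of the limits

Let $\hat{\mathcal P}$ be the ensemble (2.4) with $Q_\xi$ replaced by the empirical law of $M$ independent examples $\bar\sigma^A$.

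**Proposition.** *Use the regularizer (2.5), with $K/N\to\alpha\in(0,\infty)$ and $\beta_\epsilon,T_2,r$ fixed. For every $\varepsilon>0$ and all sufficiently large fixed $M$, the event $\mathcal B=\{D\le N(\mathcal E_*(T_2)-\varepsilon)\}$ satisfies $\mathbb E_{\rm data}\hat{\mathcal P}(\mathcal B)\to0$ as $N\to\infty$.*

*Proof.* The function $\mathcal E_*$ is continuous in $T_2$. Indeed, the choice $t=1$ confines the supremum in (3.3) to a compact subset of $[0,1)$, locally uniformly in $T_2$. Put $\beta_2=1/T_2$ and choose $s>0$ with $\mathcal E_*(1/(\beta_2+s))\ge\mathcal E_*(T_2)-\varepsilon/2$.

For fixed $W$, the function $\Psi(\beta)=\log\sum_\xi e^{-\beta D}$ is convex. The proof of Theorem 1 gives $\Psi'(\beta)\le-N\mathcal E_*(1/\beta)$. Thus

$$\langle e^{-sD}\rangle=e^{\Psi(\beta_2+s)-\Psi(\beta_2)}\le e^{-sN(\mathcal E_*(T_2)-\varepsilon/2)}.$$

Markov's inequality, the joint law of Lemma 1 and sign symmetry yield $\mathcal P_\xi(\mathcal B)\le e^{-s\varepsilon N/2}$.

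Next, $0\le-\log P_W\le N(\log2+\|W\|_{\rm op}^2/2)$. By Jensen's inequality, both $\mathcal P_\xi$ and $\hat{\mathcal P}$ have density at most $e^{CN}$ with respect to $\pi$, with $C$ independent of $M$ and of the data. The Gaussian tail bound for the operator norm gives a constant $R$ such that both assign mass at most $e^{-N}$ to $\{\|W\|_{\rm op}>R\}$. Condition both on the complement, and call the resulting laws $\mathcal P'$ and $\hat{\mathcal P}'$. Then

$$\hat{\mathcal P}'\propto e^{\beta_2\Delta}\,\mathcal P',\qquad\Delta(W)=\frac1M\sum_AH(\bar\sigma^A)-r^2H(\xi).$$

The function $|W^\top x|^2/2$ is convex and $R^2\sqrt N$-Lipschitz on $[-1,1]^N$. By Talagrand's inequality [14], a convex Lipschitz function of independent variables in $[-1,1]$ is sub-Gaussian about its mean, with scale at most an absolute multiple of its Lipschitz constant. Therefore $\mathbb E_{\rm data}e^{t\Delta}\le e^{C't^2R^4N/M}$ for all real $t$. Jensen's inequality and then Cauchy–Schwarz give

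$$\mathbb E_{\rm data}\hat{\mathcal P}'(\mathcal B)\le\mathbb E_{\rm data}\Big[\int_{\mathcal B}e^{\beta_2\Delta}d\mathcal P'\int e^{-\beta_2\Delta}d\mathcal P'\Big]\le\mathcal P'(\mathcal B)\,e^{4C'\beta_2^2R^4N/M}.$$

This tends to zero once $M$ is large enough. ∎

## References

[1] A. C. C. Coolen, R. W. Penney, D. Sherrington, *Coupled dynamics of fast neurons and slow interactions*, NIPS (1993) 447.

[2] V. Dotsenko, S. Franz, M. Mézard, *Partial annealing and overfrustration in disordered systems*, J. Phys. A 27 (1994) 2351.

[3] A. Fachechi, E. Agliari, M. Aquaro, A. Coolen, M. Mulder, *Fundamental operating regimes, hyper-parameter fine-tuning and glassiness: towards an interpretable replica-theory for trained restricted Boltzmann machines*, arXiv:2406.09924.

[4] J. Fernandez-de-Cossio-Diaz, T. Tulinski, S. Cocco, R. Monasson, *Replica symmetry breaking and clustering phase transitions in undersampled restricted Boltzmann machines*, hal-04447899 (2024).

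[5] T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco, R. Monasson, *Replica theory of spherical Boltzmann machine ensembles*, arXiv:2604.17936.

[6] T. Tulinski, S. Cocco, R. Monasson, J. Fernandez-de-Cossio-Diaz, *Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models*, arXiv:2605.09031.

[7] A. Barra, G. Genovese, P. Sollich, D. Tantari, *Phase transitions in restricted Boltzmann machines with generic priors*, arXiv:1612.03132.

[8] F. Camilli, P. Contucci, E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.

[9] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[10] H. Nishimori, *Internal energy, specific heat and correlation function of the bond-random Ising model*, Prog. Theor. Phys. 66 (1981) 1169.

[11] H. Nishimori, *Anomalous distribution of magnetization in an Ising spin glass with correlated disorder*, Phys. Rev. E 110 (2024) 064108.

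[12] A. D. Wyner, J. Ziv, *A theorem on the entropy of certain binary sequences and applications: Part I*, IEEE Trans. Inf. Theory 19 (1973) 769.

[13] Y. Polyanskiy, A. Samorodnitsky, *Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube*, J. Funct. Anal. 277 (2019) 108280.

[14] M. Talagrand, *A new look at independence*, Ann. Probab. 24 (1996) 1.
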